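# Global and Open-Loop Restoration of Lossless Bergen–Hill Grids by Redispatch at All Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse stability certificates move a power grid along a chain of stable operating points, but only from states whose line angles are already below $\pi/2$. This paper treats all states. We consider connected lossless structure-preserving grids with known parameters, adjustable injections at all buses, and each generator attached by one line to a load bus. For any inertia and positive damping, we prove that every state can be restored by finitely many dispatches, each having a stable operating point with line angles below $\pi/2$. We then show that the state need not be known: for any probability distribution of states, one open-loop schedule succeeds with probability arbitrarily close to one. For almost all line couplings, a single schedule restores *every* state, provided that it starts after the frequencies have settled under zero net injections. For generators placed arbitrarily, the same conclusions hold if there is a load bus and we also allow dispatches that can be routed within three quarters of line capacity. We do not bound the length of the common schedule.

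## I. Introduction

Converters and flexible loads allow the injections of a power grid to be changed quickly. It is natural to ask from which emergencies the grid can be recovered by changing only its operating point, and how much must be measured to do so.

Vu, Nguyen, Megretski, Slotine and Turitsyn [1] approached this question by fixing the fault-cleared state and estimating the set of equilibrium points (EPs) that attract it. Their certificate passes the grid along a chain of stable EPs; see also [2]. However, it applies only when all line angles are below $\pi/2$. For other states, [1] makes the first EP as lightly loaded as possible and checks the outcome by simulation. On a meshed grid this can fail. In a ring of five identical load buses, the state $\delta_k=2\pi k/5$ is stable under zero injections, so unloading the grid leaves a loop flow in place [4], [5].

Other methods do not close this gap. Recent energy certificates still confine the trajectory to line angles below $\pi/2$ [6], and numerical searches for corrective perturbations may fail [7]. Almost global synchronization on arbitrary graphs is possible when the coupling law can be designed [8], and loop flows can be damped by actuators on the lines [9]. Here the lines are fixed. We also ask that each dispatch have a normal operating point, which in general prevents us from simply cancelling the line flows.

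For the lossless model with all injections adjustable, we prove three results that are, to our knowledge, new.

- **Global restoration.** If each generator is attached by one line to a load bus, such dispatches restore every state. For other generator placements, it is enough to add dispatches that use at most three quarters of line capacity (Theorem 1).

- **Restoration under uncertainty.** For any bounded set of dispatches containing a neighborhood of zero, if every state can be brought to the unloaded EP separately, then one schedule does so for all but an arbitrarily small fraction of any distribution of states (Theorem 2).

- **Emergency control without angle measurements.** With the dispatches of Theorem 1 and almost any couplings, one precomputed schedule serves every state. Only its starting time depends on the fault (Theorem 3).

The common schedule is a continuous analogue of a reset word for an automaton [10]. Its proof borrows the use of pairwise unmergeable states from road coloring [11], and of finitely supported limit measures from random dynamics [12]. The synchronization criteria of [13], [14] *assume* that a common input can bring two states closer together. Our main step is to derive this property from the reachability of one stable EP and a rank condition.

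## II. Global restoration problem of power systems

We use the structure-preserving model [3]. The grid is a connected simple graph $(\mathcal N,\mathcal E)$ with $n\ge2$ buses. These are divided into generator buses $\mathcal G$ and a nonempty set of load buses $\mathcal L$. The dynamics is

$$m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j:\{k,j\}\in\mathcal E}a_{kj}\sin(\delta_k-\delta_j)=p_k. \tag{1}$$

Here $d_k>0$ and $a_{kj}=a_{jk}>0$, while $m_k>0$ on $\mathcal G$ and $m_k=0$ on $\mathcal L$. The grid has **terminal generators** if each generator bus has exactly one line and this line ends at a load bus. This is the construction of [3], and the nine-bus example of [1] has this form. The network of load buses is arbitrary.

Orient each line $e$, let $b_e$ be its incidence vector, and put

$$\delta_e=b_e^\top\delta,\qquad U(\delta)=\sum_e a_e(1-\cos\delta_e).$$

The state is $x=(\delta,\omega)$, where $\omega=(\dot\delta_k)_{k\in\mathcal G}$. In the state space $X$, angles are taken modulo $2\pi$ and modulo a common shift.

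A *dispatch* is a balanced vector $p\in\mathbf 1^\perp$. We call $\delta^*\in\mathbb R^n$ a *secure EP* if $|\delta_e^*|<\pi/2$ on every line. The state $(\delta^*,0)$ is then asymptotically stable under the dispatch $\nabla U(\delta^*)$. Define

$$\mathcal S=\{\nabla U(\delta^*):\delta^*\text{ secure}\},\qquad 
\mathcal C=\Big\{\sum_e f_eb_e:\ |f_e|\le\tfrac34a_e\Big\}.$$

A *dispatch set* $\mathcal U$ is a bounded subset of $\mathbf 1^\perp$ containing a neighborhood of zero. Both $\mathcal C$ and $\mathcal S$ qualify, the latter by the inverse function theorem. A dispatch in $\mathcal C$ is not required to have a secure EP.

A *$\mathcal U$-schedule* is a finite list $w=((p^1,t_1),\dots,(p^N,t_N))$, in which $p^i\in\mathcal U$ is held for time $t_i\ge0$. It defines a diffeomorphism $\Phi_w$ of $X$. Given a desired secure EP $\delta^*$, we say that $w$ *restores* $x$ if the trajectory from $\Phi_w(x)$ converges to $(\delta^*,0)$ under the dispatch $\nabla U(\delta^*)$.

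- **Global Restoration Problem:** *Decide whether every fault-cleared state can be restored, and whether the schedule can be chosen without knowing that state.*

Security is a condition on the dispatches only. Transient line angles are not constrained, since a loop flow with nonzero winding number cannot be removed while they all stay below $\pi/2$.

## III. Energy function and global restoration certificates

### A. Reduction by using the energy function

The energy $E=\frac12\sum_{k\in\mathcal G}m_k\omega_k^2+U(\delta)$ satisfies

$$\dot E=p^\top\dot\delta-\sum_k d_k\dot\delta_k^2. \tag{2}$$

By LaSalle's principle, under $p=0$ every trajectory approaches the set

$$\mathcal Z=\{(\delta,0)\in X:\nabla U(\delta)=0\}.$$

Let $o=(0,0)$, and let $\mathcal R$ be its stability region under $p=0$. The set $\mathcal R$ is open, and its compact subsets converge uniformly to $o$. We say that $w$ *resets* $x$ if $\Phi_w(x)\in\mathcal R$.

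Since dispatches and line flows are bounded, the compact set $X_R=\{x:\|\omega\|_\infty\le R\}$ is forward invariant under all $\mathcal U$-schedules when $R$ is large.

On the covering space $\tilde X=(\mathbb R^n/\mathbb R\mathbf 1)\times\mathbb R^{\mathcal G}$, system (1) has the form

$$\dot x=Ax+B\,(p-\nabla U(\delta)). \tag{3}$$

The linear maps $A$ and $B:\mathbf 1^\perp\to\tilde X$ describe the buses with all lines removed.

**Lemma 1.** *Let $\mathcal U$ be a dispatch set.*

*(i) The pair $(A,B)$ is controllable. A state that can be reset can be steered exactly to $o$ by a $\mathcal U$-schedule.*

*(ii) If a measurable input with values in $\overline{\mathcal U}$ takes $x$ in finite time to a state that can be reset, then $x$ can be reset.*

*(iii) For each compact $K\subset\mathcal R$ and each desired secure EP, one $\mathcal S$-schedule restores all of $K$.*

*Proof.* (i) Choose representatives of the initial and target states with the same value of $\sum_k d_k\delta_k+\sum_{k\in\mathcal G}m_k\omega_k$. Balanced inputs conserve this quantity. Fix one load bus, steer every other uncoupled bus separately, and let the fixed bus supply the balance. Conservation gives it the correct final angle, so $(A,B)$ is controllable. Step inputs suffice in any positive time, because their responses form a dense linear subspace.

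The linearization of (3) at $o$ differs from $(A,B)$ by state feedback, so it is controllable too. By the implicit function theorem, small step inputs take every state near $o$ exactly to $o$. Any state of $\mathcal R$ comes near $o$ under $p=0$.

(ii) The states that can be reset form the open set $\bigcup_w\Phi_w^{-1}(\mathcal R)$. Approximate the input in $L^1$ by $\mathcal U$-valued step functions and apply Gronwall's inequality.

(iii) Theorem 1 of [1] implies that, for each $\lambda<\pi/2$, an EP with line angles at most $\lambda$ attracts all such EPs within a fixed distance of it. Hence, for large $N$, each of the EPs $j\delta^*/N$, $1\le j\le N$, attracts its predecessor. Hold $p=0$ and then each of their dispatches for long enough. ∎

### B. Global restoration certificates

By Lemma 1(iii), it suffices to reset the grid. We first do this when the state is known.

**Theorem 1.**

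*(a) If the grid has terminal generators, every state can be reset by an $\mathcal S$-schedule.*

*(b) For any placement of the generators, every state can be reset by a $\mathcal C$-schedule.*

*Proof.* See Appendix A. ∎

The construction in (a) places the EP at the clipped mirror image of the load angles. With these angles represented in $[-\pi,\pi]$, it uses

$$\delta_k^*=-\phi(\delta_k),\qquad \phi(y)=\max\{-\pi/4,\min\{y,\pi/4\}\}. \tag{4}$$

The EP therefore lies on the opposite side of zero from the state, whereas the certificate of [1] places it near the state. Appendix A gives an explicit bound on the time this feedback needs to remove all winding.

The next result removes the need to know the state.

**Theorem 2.** *Consider any placement of the generators and any dispatch set $\mathcal U$. Suppose that every state can be reset by some $\mathcal U$-schedule. Then for every Borel probability measure $\mu$ on $X$ and every $\varepsilon>0$, there is one $\mathcal U$-schedule $w$ such that*

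$$\mu\{x:\ w\text{ resets }x\}>1-\varepsilon.$$

*Proof.* See Appendix B. ∎

**Remark 1.** This implication is false for general control systems. Consider $\dot\theta=u-\sin2\theta$ on the circle, with $|u|\le2$. Every state can be steered to $0$, but two antipodal states remain antipodal under every common input. Lemma 2 in Appendix B shows that (1) has no invariant relation of this kind, even when the grid has symmetries.

## IV. Applications of the restoration certificates

Fix a desired secure EP. In this section, schedules take their dispatches from $\mathcal S$ if the grid has terminal generators, and from $\mathcal S\cup\mathcal C$ otherwise.

### A. Robust restoration

**Corollary 1.** *For every Borel probability measure on $X$ and every $\varepsilon>0$, one schedule restores a set of states of probability greater than $1-\varepsilon$. Every finite list of states is restored by one schedule.*

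*Proof.* By Theorems 1 and 2 and inner regularity, one schedule resets a compact set of probability greater than $1-\varepsilon$. Apply Lemma 1(iii) to its image. For a list of $r$ states, take the uniform measure and $\varepsilon<1/r$. ∎

Thus any finite list of contingencies with the same post-fault network can share one corrective action.

### B. Emergency control without angle measurements

**Theorem 3.** *On each graph, $\mathcal Z$ is finite for Lebesgue-almost every choice of couplings. Whenever $\mathcal Z$ is finite, there are a schedule $w$ and a number $\eta>0$ such that the following procedure converges to the desired EP from every initial state.*

1. *Apply $p=0$ until $\max_k|\dot\delta_k|\le\eta$ has held for one unit of time. This always happens in finite time.*
2. *Run $w$, and then hold the desired dispatch.*

*Proof.* For $F\subset\mathcal E$, let $H_F$ be the span of $\{b_e:e\in F\}$. The angle configurations with $\sin\delta_e\ne0$ exactly for $e\in F$ form a manifold, possibly empty, of dimension

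$$n-1-\dim H_{\mathcal E\setminus F}\le\dim H_F.$$

For $\delta$ in this manifold, the map $(\delta,a)\mapsto\sum_{e\in F}a_e\sin\delta_e\,b_e$ is a submersion into $H_F$, as one sees by varying $a$. By parametric transversality, for almost every $a$ its zeros in $\delta$ are isolated in that manifold. Hence $\mathcal Z$ is countable. It is also a real algebraic set in the sines and cosines of the angles, so it is finite.

By Corollary 1, one schedule $w$ restores all of $\mathcal Z$, and therefore a neighborhood $O$ of $\mathcal Z$. Under $p=0$ every trajectory approaches $\mathcal Z$, so $\dot\delta\to0$ and step 1 ends.

Integrating (1) over the last unit of time gives $|\int\partial_kU\,dt|\le(2m_k+d_k)\eta$. Each angle moves by at most $\eta$ in that time. At the end of step 1 we therefore have $\|\omega\|+\|\nabla U(\delta)\|\le c\eta$, where $c$ depends only on the grid. By compactness, this places the state in $O$ when $\eta$ is small. ∎

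**Remark 2.** Neither $\varepsilon$ in Corollary 1 nor the waiting step in Theorem 3 can be removed. Every loop in the stability region of an EP is contractible, and $\Phi_w$ is a diffeomorphism. Hence no schedule restores all points of a noncontractible loop in $X$.

Some hypothesis on $\mathcal Z$ is also needed. On the complete graph of four load buses with equal couplings, the equilibria $(0,\pi,s,s+\pi)$ form such a loop, and waiting does not move them.

## V. Conclusions

For lossless grids with terminal generators and adjustable injections at all buses, relocating a secure EP finitely many times recovers every state. For almost all couplings, one schedule works for all states after a waiting step at zero injections.

These results describe what is possible in the model (1). They assume known parameters and ignore line tripping, and zero net injection may require shedding load. The proof gives no bound on the length of the common schedule. We also leave open whether $\mathcal S$ alone suffices for arbitrary generator placements.

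## Appendix A: Proof of Theorem 1

### Part (a)

For a generator $g$, let $k(g)$ be its load bus, $a_g$ the coupling of its line, and $\alpha_g=\delta_g-\delta_{k(g)}$. The load buses induce a connected graph with line set $\mathcal E_{\mathcal L}$.

Choose any $\delta^*_k\in[-\pi/4,\pi/4]$ for $k\in\mathcal L$ and any $u_g\in[-1,1]$ for $g\in\mathcal G$. Put $\delta_g^*=\delta^*_{k(g)}+\arcsin u_g$. Then $p=\nabla U(\delta^*)$ lies in $\overline{\mathcal S}$, and line $e$ enters (1) through $a_e(\sin\delta_e-\sin\delta_e^*)$. By Lemma 1(ii), it suffices to reach $\mathcal R$ with time-varying choices of this form.

*Stage 1: removing the winding.* Take $u_g=\sin\alpha_g$. This cancels the generator lines, so $m_g\dot\omega_g=-d_g\omega_g$. If there is only one load bus, go to Stage 2. Otherwise represent the load angles in $[-\pi,\pi]$ and apply (4). Then

$$d_k\dot\delta_k=-\sum_{j:\{k,j\}\in\mathcal E_{\mathcal L}}a_{kj}\,h(\delta_k,\delta_j),\qquad 
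h(y,z)=\sin(y-z)+\sin(\phi(y)-\phi(z)).$$

Let $-\pi\le z\le y\le\pi$ and $s=y-z$. The number $\phi(y)-\phi(z)$ is the length of $[z,y]\cap[-\pi/4,\pi/4]$. It lies in $[0,\pi/2]$ and is at least $\min\{s-3\pi/4,\pi/2\}$. Therefore

$$h(y,z)\ge h_0(s):=\begin{cases}\sin s,&0\le s\le3\pi/4,\\ \sin s+\sin(s-3\pi/4),&3\pi/4\le s\le5\pi/4,\\ \sin s+1,&5\pi/4\le s\le2\pi.\end{cases}$$

Put $\kappa(s)=\min\{s,|s-3\pi/2|\}$. We claim that

$$h_0(s)\ge0,\qquad s\,h_0(s)\ge\kappa(s)^2/4. \tag{5}$$

On the second interval, $h_0(s)=2\cos(3\pi/8)\sin(s-3\pi/8)$. Thus on each of the first two intervals $h_0$ is concave and $\kappa$ is affine. The inequality $h_0\ge\kappa/4$ holds at $0$, $3\pi/4$ and $5\pi/4$, hence on both intervals, and $s\ge\kappa$ gives (5). On the third interval, $s>1$ and $\kappa\le\pi/2$, and $h_0=1-\cos\kappa\ge\kappa^2/4$. This proves (5).

Since $h$ is antisymmetric, (5) shows that the vector field never points out of the cube $[-\pi,\pi]^{\mathcal L}$. The field is Lipschitz, so the cube is invariant. Let $d_{\mathcal L}=\sum_{k\in\mathcal L}d_k$ and $V=\frac12\sum_{k\in\mathcal L}d_k\delta_k^2$. Then

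$$V\le\frac{\pi^2d_{\mathcal L}}2,\qquad \dot V\le-\frac{\Sigma}{4},\qquad \Sigma:=\sum_{e\in\mathcal E_{\mathcal L}}a_e\,\kappa(|\delta_e|)^2.$$

Let $\rho$ be the diameter of the load graph when line $e$ has length $1/a_e$. At some time

$$t\le32\,\rho\,d_{\mathcal L} \tag{6}$$

we have $\Sigma<\pi^2/(16\rho)$. Otherwise $V$, and with it $\Sigma$, would vanish at time $32\rho d_{\mathcal L}$, a contradiction.

At such a time, the Cauchy–Schwarz inequality gives $\sum_e\kappa(|\delta_e|)\le\sqrt{\rho\Sigma}<\pi/4$ along every shortest path. Each load angle minus the smallest one is therefore at distance less than $\pi/4$ from a multiple of $3\pi/2$. This difference lies in $[0,2\pi]$, so it belongs to $[0,\pi/4)\cup(5\pi/4,7\pi/4)$. Modulo $2\pi$, all load angles now lie in an open half circle.

*Stage 2: aligning the loads.* Represent the load angles in a real interval of length less than $\pi$. Keep $u_g=\sin\alpha_g$ and set $\delta_k^*=0$ on $\mathcal L$. The interval is invariant, and

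$$\dot V=-\sum_{e\in\mathcal E_{\mathcal L}}a_e\delta_e\sin\delta_e$$

is negative unless all load angles agree. By LaSalle's principle and the decay of $\omega$,

$$E_0:=\tfrac12\sum_g m_g\omega_g^2+\sum_{e\in\mathcal E_{\mathcal L}}a_e(1-\cos\delta_e)\to0.$$

If there are no generators, we are done.

*Stage 3: aligning the generators.* Put $\Psi(\alpha)=-\log\cos(\alpha/3)$ for $|\alpha|<3\pi/2$, and let $C=1+\Psi(\pi)\sum_g a_g$. Choose $\bar\alpha\in(\pi,3\pi/2)$ with $a_g\Psi(\bar\alpha)\ge C$ for all $g$. Then choose $\sigma>0$ so small that $\sigma C\le\min_e a_e$ and

$$|\sin\alpha-\sigma\Psi'(\alpha)|\le1\quad\text{for }|\alpha|\le\bar\alpha.$$

This is possible because both terms are odd, and on $[0,\bar\alpha]$ we have $\Psi'\ge0$ and $\sin\alpha\ge\sin\bar\alpha>-1$.

Run Stage 2 until $E_0<\sigma$. Represent each $\alpha_g$ in $[-\pi,\pi]$ and switch to $u_g=\sin\alpha_g-\sigma\Psi'(\alpha_g)$. The function

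$$E_0+\sigma\sum_g a_g\Psi(\alpha_g)$$

starts below $\sigma C$ and has derivative $-\sum_kd_k\dot\delta_k^2$. Hence $|\alpha_g|<\bar\alpha$ for all later times, so $|u_g|\le1$. Likewise $|\delta_e|<\pi/2$ on $\mathcal E_{\mathcal L}$.

At a closed-loop equilibrium in this region, multiplying the balance equations by $\delta_k$ and summing gives

$$\sum_{e\in\mathcal E_{\mathcal L}}a_e\delta_e\sin\delta_e+\sigma\sum_g a_g\alpha_g\Psi'(\alpha_g)=0.$$

Every term is nonnegative, so the equilibrium is $o$. By LaSalle's principle the state converges to $o$, and it enters $\mathcal R$ in finite time. ∎

### Part (b)

Suppose that some state cannot be reset. The lifts of all such states form a nonempty closed set $\mathcal F\subset\tilde X$. By Lemma 1(ii), $\mathcal F$ is forward invariant under measurable inputs with values in $\mathcal C$.

Put $J(\delta)=\frac34\sum_ea_e|\delta_e|$. The function $E+J$ has compact sublevel sets in $\tilde X$, so it attains its minimum over $\mathcal F$ at some $x=(\delta,\omega)$.

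The subdifferential $\partial J$ is upper semicontinuous with compact convex values, and $-\partial J\subset\mathcal C$. Hence (3) with $p\in-\partial J(\delta)$ has a solution starting at $x$ [16, Ch. 2]. Along it, $\dot J=-p^\top\dot\delta$ almost everywhere. By (2),

$$\frac{d}{dt}(E+J)=-\sum_kd_k\dot\delta_k^2.$$

Minimality forces the solution to be stationary. Thus $\omega=0$ and $\nabla U(\delta)\in-\partial J(\delta)$.

Since $x\ne o$, the set $H$ of buses with the largest angle is a proper subset of $\mathcal N$. Let $\partial H$ be the set of lines leaving $H$, and put $s_e=|\delta_e|>0$ on these lines. Summing the balance equations over $H$ gives

$$\sum_{e\in\partial H}a_e\big(\sin s_e+\tfrac34\big)=0. \tag{7}$$

Subtracting $2\pi$ from the angles in $H$ gives another point of $\mathcal F$ with the same energy $E$. It cannot have smaller $J$, so

$$\sum_{e\in\partial H}a_e\big(|s_e-2\pi|-s_e\big)\ge0. \tag{8}$$

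However, for all $s\ge0$,

$$\sin s+\tfrac34>\tfrac1{10}\big(|s-2\pi|-s\big). \tag{9}$$

Indeed, for $s\le\pi$ the right side is at most $\pi/5<3/4$. For $s\ge2\pi$ it equals $-\pi/5<-1/4$. For $s=\pi+v$ with $0\le v\le\pi$, (9) reads $\sin v-v/5<3/4$. The maximum of the left side occurs at $v=\arccos(1/5)>1.3$, so it is less than $0.74$.

Summing (9) with weights $a_e$ contradicts (7) and (8). ∎

## Appendix B: Proof of Theorem 2

We first show that a common input can perturb two different states independently.

**Lemma 2.** *Let $y_1,\dots,y_r\in X$ be distinct. For some $N$ there is an open ball $\Omega_0\subset(\mathbf 1^\perp\times\mathbb R)^N$ of $\mathcal U$-schedules on which all the maps*

$$w\mapsto(\Phi_w(y_j),\Phi_w(y_l)),\qquad j\ne l,$$

*are submersions into $X\times X$.*

*Proof.* During this proof, allow schedules with arbitrary balanced dispatches and arbitrary real durations. The flows of (3) are complete and analytic. Fix lifts $y,y'$ of two distinct states, and put $\Gamma_N(w)=(\Phi_w(y),\Phi_w(y'))$.

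It suffices to find one schedule at which $D\Gamma_N$ is onto. Padding with steps of zero duration and using analyticity, we then get surjectivity on an open dense set for every large $N$. Finitely many such sets have a common ball inside the open set of schedules with small dispatches and positive durations.

Call a pair $(x,x')$ *attainable* if it is a value of some $\Gamma_N$. Let $\beta_e$ be the linear functional $x\mapsto\delta_e$. We use two observations.

*Translation.* For $v\in\tilde X$ and $\tau>0$, controllability gives a step input with $\int_0^\tau e^{A(\tau-t)}Bp(t)\,dt=v$. Both $\nabla U$ and its derivative are bounded. As $\tau\to0$, the flow map of this input therefore tends to $x\mapsto x+v$, and its differential tends to the identity.

*Independence.* Suppose that $\ell$ is linear and that, for all $v\in\tilde X$,

$$c+\ell(v)=\sum_ec_e\big[\sin(\delta_e'+\beta_ev)-\sin(\delta_e+\beta_ev)\big].$$

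Then $\ell=0$, since the right side is bounded. The functions $1$ and $\exp(\pm i\beta_ev)$ are linearly independent. Hence $c=0$, and $c_e=0$ whenever $\delta'_e\not\equiv\delta_e\pmod{2\pi}$.

*Step 1: the two angles can be made different on each line.* Call a line *tied* if $\delta'_e\equiv\delta_e\pmod{2\pi}$ at every attainable pair. Suppose that $e$ is tied, and put $\xi=x'-x$. Then $\beta_e\xi$ is constant along trajectories of attainable pairs.

If $\beta_eA^j\xi$ is constant along these trajectories, differentiation gives

$$\beta_eA^{j+1}\xi=\sum_{f\in\mathcal E}a_f\,(\beta_eA^jBb_f)(\sin\delta'_f-\sin\delta_f)$$

at every attainable pair. By translation, this identity also holds at $(x+v,x'+v)$ for all $v$. By independence, $\beta_eA^{j+1}\xi=0$ at every attainable pair, and $\beta_eA^jBb_f=0$ for every untied line $f$. By induction, this holds for all $j\ge0$. Thus the transfer function

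$$\beta_e(sI-A)^{-1}Bb_f=\sum_k\frac{(b_e)_k(b_f)_k}{m_ks^2+d_ks}$$

vanishes for every untied $f$. If $f\neq e$ shares a bus with $e$, this sum has exactly one nonzero term, so $f$ must be tied. By connectedness, all lines are tied.

The two copies then have the same angles modulo $2\pi$ and a common shift, and hence the same line flows. The difference $\dot\delta'_k-\dot\delta_k$ is independent of $k$, and by (1) it vanishes at a load bus. So the two states coincide in $X$, a contradiction. No line is tied.

*Step 2: full rank.* We use a maximal-rank argument of the kind standard in accessibility theory [15]. Let $q$ be the largest rank of $D\Gamma_N$ over all $N$ and all schedules. By Step 1 and analyticity, some schedule has rank $q$ and ends with $\delta'_e\not\equiv\delta_e$ on every line. Suppose that $q<2\dim X$, and choose a nonzero covector $(\lambda,\lambda')$ annihilating the image of its differential.

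Append any further steps. The image of the new differential contains the transported old image, and equals it because $q$ is maximal. The transported covector, still written $(\lambda,\lambda')$, therefore annihilates the new image. Append one more step $(p,0)$ and differentiate with respect to its duration. At the end of every extension we obtain

$$\lambda\big[Ax+B(p-\nabla U(\delta))\big]+\lambda'\big[Ax'+B(p-\nabla U(\delta'))\big]=0$$

for all $p\in\mathbf 1^\perp$. Hence $(\lambda+\lambda')B=0$, and

$$\lambda Ax+\lambda'Ax'=\sum_ea_e(\lambda'Bb_e)(\sin\delta_e'-\sin\delta_e).$$

By translation, this identity holds at $(x+v,x'+v)$ with the same covectors. The vectors $b_e$ span $\mathbf 1^\perp$, so independence gives $\lambda'B=\lambda B=0$ whenever the two angles differ on every line.

They do differ throughout a short extension of the chosen schedule by $p=0$. Along this extension, the adjoint equations of (3) reduce to $\dot\lambda=-\lambda A$ and $\dot\lambda'=-\lambda'A$. Repeated differentiation gives $\lambda A^jB=\lambda'A^jB=0$ for all $j$. Controllability forces $\lambda=\lambda'=0$, a contradiction. ∎

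From now on all schedules are $\mathcal U$-schedules, and every state can be reset. Call two states *incompatible* if no schedule resets both. Incompatible states are distinct, and their images under any schedule are incompatible.

Fix $R$ large enough that $X_R$ is invariant. Finitely many of the open sets $\Phi_w^{-1}(\mathcal R)$ cover $X_R$. Hence every pairwise incompatible subset of $X_R$ is finite.

**Lemma 3.** *For every probability measure $\mu$ on $X_R$, there are schedules $w_k$ such that $(\Phi_{w_k})_*\mu$ converges weakly to a measure with finite, pairwise incompatible support.*

*Proof.* The weak closure $\mathcal M$ of all the measures $(\Phi_w)_*\mu$ is compact and is mapped into itself by every schedule. Let $\Delta$ be the diagonal of $X_R\times X_R$. The function $Q(\nu)=(\nu\otimes\nu)(\Delta)$ is upper semicontinuous, so it has a maximizer $\nu\in\mathcal M$.

Suppose that one schedule resets two distinct points of the support of $\nu$. It then resets disjoint neighborhoods $O,O'$ of these points. Follow it by $p=0$ for a time tending to infinity. For every pair in $\Delta\cup(O\times O')$, the distance between the two images tends to zero. Any weak limit $\nu'\in\mathcal M$ of the images of $\nu$ therefore satisfies

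$$Q(\nu')\ge Q(\nu)+\nu(O)\nu(O')>Q(\nu).$$

This contradicts maximality. So the support is pairwise incompatible, and hence finite. ∎

We also use three standard facts about the wave front set $\mathrm{WF}$ of a distribution [17, §8.1 and Thm. 8.2.4].

- A distribution is smooth if and only if its wave front set is empty.
- The wave front set of a finite sum lies in the union of those of its terms.
- If $\psi$ is a smooth submersion, then $\mathrm{WF}(\chi\circ\psi)$ lies in $N(\psi):=\{(z,\zeta\circ D\psi(z)):\zeta\ne0\}$.

*Proof of Theorem 2.* Let $\mathcal D\subset X_R\times X_R$ be the closed set of incompatible pairs. We show that it is empty.

*Step 1: a coloring of the states.* Apply Lemma 3 to normalized volume on $X_R$, and let $y_1,\dots,y_r$ be the support of the limit. Choose disjoint open neighborhoods $O_i$ of the $y_i$, each of which is reset by a single schedule. Put $\chi_i^k=\mathbf 1_{O_i}\circ\Phi_{w_k}$.

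Along a subsequence, each $\chi_i^k$ converges weak-$*$ in $L^\infty(X_R)$ to a function $\chi_i\ge0$. The sums $\sum_i\chi_i^k$ are at most one and their means tend to one. Hence

$$\sum_i\chi_i=1\quad\text{almost everywhere on }X_R. \tag{10}$$

Incompatible states cannot be mapped into the same $O_i$, so $\chi_i^k(x)\chi_i^k(x')=0$ on $\mathcal D$. These products converge weak-$*$ on $X_R\times X_R$, because product test functions span a dense subspace of $L^1$. Therefore

$$\chi_i(x)\chi_i(x')=0\quad\text{for almost every }(x,x')\in\mathcal D. \tag{11}$$

*Step 2: there is only one color.* Suppose that $r\ge2$. Take $\Omega_0$ from Lemma 2 and fix $\bar w\in\Omega_0$. By Lemma 1(i), there are schedules $v_1$ and $v_2$ taking $\Phi_{\bar w}(y_1)$ and $\Phi_{\bar w}(y_2)$, respectively, exactly to $o$.

For $(w,s)$ in the connected set $\Omega=\Omega_0\times\mathbb R$, form the following schedule: run $w$, then $v_1$ with its durations multiplied by $\cos^2s$, and then $v_2$ with its durations multiplied by $\sin^2s$. Let $\psi_j(w,s)$ be the resulting image of $y_j$. For $j\ne l$, the map $(\psi_j,\psi_l)$ is a submersion with values in $\mathcal D$. Moreover,

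$$\psi_1(\bar w,0)=o=\psi_2(\bar w,\pi/2). \tag{12}$$

Consider the nonnegative $r\times r$ matrix $M_{ij}=\chi_i\circ\psi_j$. Submersions pull null sets back to null sets. Almost everywhere on $\Omega$, each column of $M$ sums to one by (10), and each row has at most one nonzero entry by (11). Thus $M$ is almost everywhere a permutation matrix. In particular,

$$M_{ij}=1-\sum_{l\ne j}M_{il}.$$

It follows that

$$\mathrm{WF}(M_{ij})\subset N(\psi_j)\cap\bigcup_{l\ne j}N(\psi_l).$$

The right side is empty, because each $(D\psi_j,D\psi_l)$ is onto. So $M_{ij}$ agrees almost everywhere with a smooth function. This function takes only the values $0$ and $1$, and $\Omega$ is connected, so it is constant.

The vector $(\chi_1,\dots,\chi_r)$ therefore equals the first column of a fixed permutation matrix almost everywhere on $\psi_1(\Omega)$, and its second column almost everywhere on $\psi_2(\Omega)$. Both sets are open, and they meet by (12). This contradiction shows that $r=1$.

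*Step 3: conclusion.* Now $\chi_1=1$ almost everywhere, so $\mathcal D$ is a null set by (11). If $\mathcal D$ contained a pair, Lemma 2 and the invariance of $\mathcal D$ would give it nonempty interior. Hence $\mathcal D$ is empty.

Given $\mu$ and $\varepsilon\in(0,1)$, take $R$ so large that also $\mu(X_R)>1-\varepsilon/2$. Apply Lemma 3 to $\mu$ conditioned on $X_R$. Since $\mathcal D$ is empty, the limit is a point mass. Some schedule $v$ resets an open neighborhood of that point. For large $k$, the schedule $w_k$ maps more than $1-\varepsilon/2$ of the conditioned measure into this neighborhood. Then $w_k$ followed by $v$ resets a set of $\mu$-measure greater than $1-\varepsilon$. ∎

## References

[1] T. L. Vu, H. D. Nguyen, A. Megretski, J.-J. Slotine and K. Turitsyn, "Inverse stability problem and applications to renewables integration," arXiv:1703.04491, 2017.

[2] T. L. Vu, S. Chatzivasileiadis, H.-D. Chiang and K. Turitsyn, "Structural emergency control paradigm," *IEEE J. Emerg. Sel. Topics Circuits Syst.*, vol. 7, no. 3, 2017.

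[3] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, vol. PAS-100, no. 1, 1981.

[4] T. Coletta, R. Delabays, I. Adagideli and P. Jacquod, "Topologically protected loop flows in high voltage AC power grids," arXiv:1605.07925, 2016.

[5] S. Jafarpour, E. Y. Huang, K. D. Smith and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," *SIAM Review*, vol. 64, no. 1, 2022.

[6] M. Chertkov, "When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability," arXiv:2609.27989, 2026.

[7] S. P. Cornelius, W. L. Kath and A. E. Motter, "Realistic control of network dynamics," arXiv:1307.0015, 2013.

[8] E. Mallada, R. A. Freeman and A. Tang, "Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology," arXiv:1405.6467, 2014.

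[9] S. Merino, "From a scalar parabolic oscillator to topological thermostats: Selective feedback control of harmonic flow modes," arXiv:2608.07768, 2026.

[10] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Mat.-Fyz. Čas. Slov. Akad. Vied*, vol. 14, no. 3, 1964.

[11] A. N. Trahtman, "The road coloring problem," *Israel J. Math.*, vol. 172, 2009.

[12] Y. Le Jan, "Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[13] P. H. Baxendale, "Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms," in *Spatial Stochastic Processes*, Birkhäuser, 1991.

[14] J. Newman, "Necessary and sufficient conditions for stable synchronisation in random dynamical systems," arXiv:1408.5599, 2014.

[15] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, 1972.

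[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
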